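# THE EFFECT OF TEMPORAL RESOLUTION IN OFFLINE TD ESTIMATION, UNIFORMLY IN THE NUMBER OF UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Mean-Squared Error (MSE) of offline mean-path TD(0) on a scalar linear quadratic system has been expanded in the sampling interval $h$ for a fixed number of updates $t$ (Anonymous, n.d.). That expansion suggests that the best $h$ hardly depends on the data budget $B$. We characterize the MSE of the same algorithm in every dimension, with vanishing relative error, uniformly for $t\le(1-\delta)t_c$. Here $t_c=\sqrt{B/\alpha}/(4\Lambda)$, where $\alpha$ is the learning rate and $\Lambda$ is an explicit variational constant. This range is sharp: beyond $(1+\delta)t_c$ the MSE is exponentially large. We then determine the optimal resolution, including its leading constant. For scalar systems it is of order $(\log t)/t$ when $t\ll B^{1/3}\log B$. In every dimension it is of order $B^{-1/3}$ when $t\gg B^{1/3}\log B$. For generic scalar systems, no common tuning improves on the resulting rate $B^{-2/3}$ at two different drifts.

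## 1 INTRODUCTION

Temporal Difference (TD) methods learn values from sampled transitions. When the system runs in continuous time and the number of samples is limited, the spacing of the samples becomes a design choice. We study this choice for

$$
dx(\tau)=Ax(\tau)\,d\tau+\sigma\,dw(\tau),\qquad V(x)=-\mathbb E_x\int_0^\infty\gamma^\tau x(\tau)^\top Qx(\tau)\,d\tau. \tag{1}
$$

For the scalar system, Theorem 4.1 of Anonymous (n.d.) writes the error of offline mean-path TD(0) as $C_0+C_1h+C_2h^2+O(h^3)$. The remainder is not uniform in $t$. Each update moves the parameter by $O(\alpha h)$, so the expansion describes an iterate that is still close to its initialization. It gives no information once most of the initial error has been removed.

We make three contributions. First, we prove an expansion that is uniform in $t$ and holds in any dimension. It also has a smaller remainder at fixed $t$. Second, we find the number of updates at which this expansion stops being true, with its sharp constant. Third, we determine the optimal resolution as a function of both $t$ and $B$, and prove a lower bound that covers all stopping times. In particular, the optimal resolution is independent of the budget only when the number of updates is the limiting resource.

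## 2 RELATED WORKS

**Temporal discretization.** Zhang et al. (2023) introduced the fixed-budget problem and computed the MSE of Monte Carlo estimation. Anonymous (n.d.) is the closest work to ours, and we keep its data model, features and algorithm. In the vector case it bounds the MSE of a coordinatewise scheme by scalar MSEs at fixed $t$. We treat the full quadratic feature space.

**Continuous-time RL.** The exponent $1/3$ already appears in upper bounds for related algorithms. Kobeissi & Bach (2022) obtain a $k^{-2/3}$ rate for projected, regularized online TD with time steps $k^{-1/3}$. Yao & Zhu (2026) prove a high-probability bound of order $h+(nh)^{-1/2}$ for a policy iteration method using $n$ independent transitions. Mou (2025) analyzes least-squares TD (LSTD) for general diffusions, with the higher-order discretizations of Mou & Zhu (2024). His bound assumes bounded features and is restricted to a high-probability event. These are one-sided bounds, which do not identify the true minimizer in $h$. Our characterization is two-sided, has exact constants, and concerns the unconditional MSE of the unprojected iteration.

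**Theoretical analysis of TD.** Mean-path TD comes from Bhandari et al. (2018), and the quadratic features from Tu & Recht (2018). Hu & Syed (2019) give exact error formulas for online TD on finite chains. Perdomo et al. (2022) show exponential variance growth for an idealized fitted iteration whose population operator is unstable. Our population operator is stable. It is classical that instrumental-variable estimators, of which LSTD is one, can lack moments (Kinal, 1980).

We borrow two proof ideas. One is the iterated perturbation expansion of linear recursions (Aguech et al., 2000). The other is the Borell–Ledoux treatment of Gaussian polynomials through translations and isoperimetry (Ledoux, 1990; see also Augeri, 2017).

## 3 PROBLEM SETTING

### 3.1 CONTINUOUS-TIME STOCHASTIC LINEAR QUADRATIC SYSTEM

In Equation 1, $A\in\mathbb R^{d\times d}$ is Hurwitz, $Q\succ0$, $\sigma>0$, $\beta:=-\ln\gamma>0$, and $w$ is a standard Wiener process. Trajectories start at $x(0)=0$. Write $\Sigma(\tau)=\operatorname{Cov}x(\tau)$.

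Let $H$ be the space of symmetric matrices with the Frobenius inner product, and let $p=\dim H$. For $f,g\in H$, the operator $f\otimes g$ maps $\theta$ to $f\langle g,\theta\rangle$. We use

$$
\phi(x)=xx^\top+\ell,\qquad \ell=\frac{\sigma^2}{\beta}I,\qquad V_\theta(x)=\langle\theta,\phi(x)\rangle .
$$

Then $V=V_{\theta^*}$, where $A^\top\theta^*+\theta^*A-\beta\theta^*=Q$. The discounted generator $\mathcal Lf=(Ax)^\top\nabla f+\frac{\sigma^2}2\Delta f-\beta f$ satisfies $\mathcal LV(x)=x^\top Qx$.

### 3.2 OFFLINE DATASET SAMPLED AT TIME INTERVAL $h$

Fix a horizon $T$ and let $h=T/N$ for an integer $N\ge2$. We observe $M$ independent trajectories at the points $x_k=x(kh)$, $0\le k<N$, with rewards $r_k=-hx_k^\top Qx_k$. The budget is $B=MN$, so $1/M=T/(Bh)$.

### 3.3 MEAN-PATH SEMI-GRADIENT TD(0) ON OFFLINE DATA

Each update adds to $\theta_t$ the average of $\alpha\,\phi(x_k)\big(r_k+\gamma^hV_{\theta_t}(x_{k+1})-V_{\theta_t}(x_k)\big)$ over all $M(N-1)$ transitions. For one trajectory, define

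$$
Y=\sum_{k=0}^{N-2}\phi(x_k)\otimes\big(\phi(x_k)-\gamma^h\phi(x_{k+1})\big),\qquad
Z=\sum_{k=0}^{N-2}\phi(x_k)\big(r_k+\gamma^hV(x_{k+1})-V(x_k)\big).
$$

Let $\bar Y,\bar Z$ be the averages over trajectories. The error $e_t=\theta_t-\theta^*$ obeys

$$
e_{t+1}=(I-\eta\bar Y)e_t+\eta\bar Z,\qquad \eta:=\frac{\alpha}{N-1}=\frac{\alpha h}{T-h}. \tag{2}
$$

Put $G_h=\mathbb EY$, $z_h=\mathbb EZ$, and

$$
G=-\int_0^T\mathbb E[\phi\otimes\mathcal L\phi]\,d\tau,\qquad
z=\frac12\int_0^T\mathbb E[\phi\,\mathcal L^2V]\,d\tau,\qquad
\Omega=\sigma^2\int_0^T\mathbb E\big[|\nabla V|^2\,\phi\otimes\phi\big]\,d\tau,
$$

with integrands evaluated at $x(\tau)$. Throughout, we assume that the population iteration is stable.

**Assumption S.** Every eigenvalue of $G$ has positive real part.

This always holds for $d=1$ (Equation 8). It also holds in any dimension for large $T$. Indeed, $\langle\theta,G\theta\rangle/T$ converges to the stationary expectation of $\beta V_\theta^2+\frac{\sigma^2}2|\nabla V_\theta|^2$, which is a positive definite form in $\theta$.

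### 3.4 OBJECTIVE: MEAN-SQUARED ERROR OF VALUE ESTIMATION

For a fixed deterministic $\theta_0$, we study

$$
\mathrm{MSE}_t=\mathbb E\big(V_{\theta_t}(0)-V(0)\big)^2=\mathbb E\langle\ell,e_t\rangle^2 .
$$

Positive constants $c,C,h_0,M_0$, and those implicit in $O(\cdot)$, may depend on $A,Q,\sigma,\gamma,T,\theta_0$ and a tolerance $\delta$. They do not depend on $h,\alpha,M,t$, unless the quantity is explicitly held fixed.

## 4 THEORETICAL RESULTS ON SEMI-GRADIENT TD(0)

### 4.1 MSE FOR OFFLINE MEAN-PATH SEMI-GRADIENT TD(0)

Let $s=\eta t$, $\bar s=\min(s,1)$ and $P=I-\eta G_h$. The population error and the first-order fluctuation from one trajectory are

$$
m_t=P^te_0+(I-P^t)G_h^{-1}z_h,\qquad
L_t=\eta\sum_{j<t}P^{t-1-j}\big[Z-z_h-(Y-G_h)m_j\big].
$$

The following coefficients involve only the means and covariances of $(Y,Z)$:

$$
\mu_t=\langle\ell,m_t\rangle,\qquad v_t=\mathbb E\langle\ell,L_t\rangle^2,\qquad
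\omega_t=-\eta\sum_{j<t}\big\langle\ell,P^{t-1-j}\,\mathbb E[(Y-G_h)L_j]\big\rangle .
$$

The limiting bias and variance constants are

$$
b=\langle\ell,G^{-1}z\rangle,\qquad v=\langle\ell,G^{-1}\Omega G^{-\top}\ell\rangle .
$$

We have $v>0$, because $x(\tau)$ has a density for $\tau>0$ and hence $\Omega\succ0$.

The range of validity is set by a deterministic control problem. For $u\in L^2([0,T];\mathbb R^d)$, solve $\dot x_u=Ax_u+\sigma u$ with $x_u(0)=0$, and put

$$
\psi_u=x_ux_u^\top,\qquad W(u)=\int_0^T\psi_u\otimes(\beta\psi_u-\dot\psi_u)\,d\tau .
$$

For a finite tuple $u=(u_i)$ of controls, set $W(u)=\sum_iW(u_i)$ and $|u|^2=\sum_i\|u_i\|_{L^2}^2$. With $\rho$ denoting spectral radius and the supremum taken over tuples, define

$$
\Lambda=\sup_{u\ne0}\frac{\log\rho(I-W(u))}{|u|^2},\qquad t_c=\frac1{4\Lambda}\sqrt{\frac B\alpha}. \tag{3}
$$

Lemma A.3 shows that $0<\Lambda<\infty$.

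**Theorem 4.1 (Mean Squared Error).** *Fix $\delta\in(0,1)$. There are $h_0,M_0,c,C>0$ such that the following hold whenever $\max(h,\alpha h)\le h_0$.*

*(i) For every $M\ge1$ and $t\le(1-\delta)t_c$,*

$$
\left|\mathrm{MSE}_t-\mu_t^2-\frac{v_t+2\mu_t\omega_t}{M}\right|\le\frac{C\bar s^3}{M^2}. \tag{4}
$$

*In particular,*

$$
\mathrm{MSE}_t=\big(1+O(M^{-1/2})\big)\left(\mu_t^2+\frac{Tv_t}{Bh}\right). \tag{5}
$$

*(ii) For every $t$, we have $c\bar s^2\le v_t\le C\bar s^2$, $|\omega_t|\le C\bar s^2$, and*

$$
\mu_t=\langle\ell,P^te_0\rangle+bh+O(h^2+he^{-cs}),\qquad v_t=v+O(h+e^{-cs}). \tag{6}
$$

*(iii) For every $M\ge M_0$ and $t\ge(1+\delta)t_c$, we have $\mathrm{MSE}_t\ge e^{ct}$.*

*(iv) There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt M}$ on which $\theta_t$ converges to the LSTD estimate. For all $t\le\infty$,*

$$
\mathbb E\big[\langle\ell,e_t\rangle^2\mathbf 1_{\mathcal E}\big]=\mu_t^2+\frac{v_t+2\mu_t\omega_t}{M}+O(M^{-2}). \tag{7}
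$$

Part (iii) holds for each initialization, including $\theta_0=\theta^*$. Part (iv) shows that the growth comes from rare datasets, and that the same trade-off in $h$ governs typical runs taken to convergence.

**Comparison at fixed $t$.** For fixed $\alpha$ and $t$, part (i) applies for all small $h$, because $B\ge T/h$. Its remainder is then $O(h^3/M^2)$, in place of the earlier $O(h^3)$. It also corrects the simplified form in Equation 7 of Anonymous (n.d.). The constants $C_0,C_1,C_2$ given there all vanish at $\theta_0=\theta^*$, whereas the variance term $v_t/M\asymp h/B$ is present for every initialization.

**Scalar constants.** Take $d=1$, $A=a$ and $Q=1$. Put $\kappa=\beta-2a$ and $I_j=\int_0^T\Sigma(\tau)^j\,d\tau$, where $\Sigma(\tau)=\sigma^2(e^{2a\tau}-1)/(2a)$. Appendix A.4 gives

$$
G=\kappa(3I_2+\ell I_1),\qquad
b=\frac{\ell\,(\ell\Sigma(T)-3\kappa I_2)}{2G},\qquad
v=\frac{4\sigma^2\ell^2(15I_3+6\ell I_2+\ell^2I_1)}{\kappa^2G^2}. \tag{8}
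$$

The constant $b$ is nonzero except at exactly one horizon $T$. Also $W(u)=\beta\int_0^Tx_u^4\,d\tau-\frac12x_u(T)^4$. With $W_\pm=\sup_{\|u\|_{L^2}\le1}\pm W(u)$,

$$
\Lambda=\max\left\{\sqrt{W_-}\,\sup_{y>0}\frac{\log(1+y^2)}y,\ \ \sqrt{W_+}\,\sup_{y>1}\frac{\log(y^2-1)}y\right\}. \tag{9}
$$

The two suprema are approximately $0.805$ and $0.695$.

### 4.2 OPTIMAL TEMPORAL RESOLUTION $h^*$

Given a budget $B$, use $M=\lfloor B/N\rfloor$ trajectories. Let $h^*$ minimize the true $\mathrm{MSE}_t$ over $h=T/N$ with $N\le B$ and $\max(h,\alpha h)\le h_0$, where $h_0$ is a sufficiently small constant. Denote the minimum by $\mathrm{MSE}_t^*$. Define

$$
\Phi(h)=b^2h^2+\frac{vT}{Bh},\qquad h_B=\arg\min_{h>0}\Phi(h)=\left(\frac{vT}{2b^2B}\right)^{1/3}.
$$

**Corollary 4.2 (Optimal Discretization).** *Fix $\alpha$, and suppose that $b\neq0$ and $V_{\theta_0}(0)\ne V(0)$. Let $B,t\to\infty$ with $t\le(1-\delta)t_c$.*

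*(i) In any dimension, if $t/(B^{1/3}\log B)\to\infty$, then*

$$
h^*\sim h_B,\qquad \mathrm{MSE}_t^*\sim3\left(\frac{|b|vT}{2B}\right)^{2/3}.
$$

*(ii) For $d=1$, let $h_t=T\log t/(\alpha Gt)$.*

- *If $be_0>0$, then $h^*\sim\max(h_t,h_B)$ and $\mathrm{MSE}^*_t\sim\Phi(h^*)$.*
- *If $be_0<0$, then $h^*\sim h_t$ when $\liminf h_t/h_B>2/3$, and $h^*\sim h_B$ when $\limsup h_t/h_B<2/3$.*

In the last case the optimum jumps by a factor $3/2$. Near $h_t$, the remaining initialization error cancels the discretization bias. This cancellation depends on the unknown drift, and the next result shows that it cannot improve the rate for two drifts at once.

**Corollary 4.3 (Lower Bound over Tunings).** *Fix $\theta_0$ and two scalar systems that differ only in their drifts, with $b_1b_2\ne0$ and $G_1\ne G_2$. There are $h_0,M_0,c>0$ such that every common choice of $(h,\alpha,M,t)$ with $\max(h,\alpha h)\le h_0$ and $M\ge M_0$ satisfies*

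$$
\max_{i=1,2}\mathrm{MSE}_t^{(i)}\ge c\,(h^2+1/M)\ge c\,(T/B)^{2/3}.
$$

By Equation 8, the hypotheses hold for any two distinct drifts once $T$ is large.

**How to choose temporal resolution for TD.** In the regime of Corollary 4.2(i), a resolution tuned at budget $B_0$ should be multiplied by $(B_0/B)^{1/3}$ at budget $B$. Reusing it unchanged leaves an error floor of about $b^2h^2$.

### 4.3 COMPARISON WITH MONTE CARLO

Zhang et al. (2023, Theorem 3.6 and the discussion following it) obtain MSE $O((T/B)^{4/5}+\gamma^{2T})$ for tuned Monte Carlo. For a suitable $T\asymp\log B$, this is $O((\log B/B)^{4/5})$. TD has no truncation error and is consistent at a fixed horizon. However, by Corollary 4.3, fixed-horizon TD is asymptotically less accurate than tuned Monte Carlo, although it can win at the finite budgets simulated by Anonymous (n.d.).

## 5 LIMITATIONS AND FUTURE WORK

The horizon and dimension are fixed, and we do not track how the remainder constants depend on them. When $|b|$ is small, the regime of Corollary 4.2 may require large budgets. For $d>1$ and short horizons, Assumption S must be checked. The proofs use Gaussian data and quadratic features, and do not cover nonlinear dynamics or single-sample updates.

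## 6 CONCLUSION

We characterized the error of offline mean-path TD(0) from the first update up to a sharp threshold of order $\sqrt{B/\alpha}$. In short runs the number of updates determines the best resolution. In longer runs the data budget determines it, and $h^*\asymp B^{-1/3}$.

## REPRODUCIBILITY STATEMENT

All results are proved in the Appendix. None relies on simulation or symbolic software.

## REFERENCES

- R. Aguech, E. Moulines, and P. Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.*, 39, 2000.
- Anonymous. The effect of temporal resolution in offline temporal difference estimation. Manuscript under review, n.d.
- F. Augeri. On heavy-tail phenomena in some large deviations problems. arXiv:1706.06184, 2017.
- J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
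- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 1975.
- B. Hu and U. A. Syed. Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory. arXiv:1906.06781, 2019.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- T. W. Kinal. The existence of moments of k-class estimators. *Econometrica*, 48, 1980.
- Z. Kobeissi and F. Bach. Temporal difference learning with continuous time and state in the stochastic setting. arXiv:2202.07960, 2022.
- M. Ledoux. A note on large deviations for Wiener chaos. *Séminaire de Probabilités XXIV*, 1990.
- W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.
- W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.
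- J. C. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236, 2022.
- S. Tu and B. Recht. Least-squares temporal difference learning for the linear quadratic regulator. *ICML*, 2018.
- C. Yao and Y. Zhu. Continuous-time LQR from a single discrete-time off-policy batch. arXiv:2611.29725, 2026.
- Z. Zhang, J. Kirschner, J. Zhang, F. Zanini, A. Ayoub, M. Dehghan, and D. Schuurmans. Managing temporal resolution in continuous value estimation: A fundamental trade-off. *NeurIPS*, 2023.

## A APPENDIX

We decrease $h_0$ finitely many times, which makes both $h$ and $\eta$ as small as needed. Polynomials and the pairing $\langle\cdot,\cdot\rangle$ are extended to complex arguments without conjugation.

### A.1 STANDARD TOOLS

**(T1)** Let $f$ be a polynomial of degree at most four in a standard Gaussian vector, with values in a Euclidean space. Hypercontractivity gives $\|f\|_{L^n}\le C_n\|f\|_{L^2}$ for $n\ge2$, with dimension-free constants (Janson, 1997, Chapter 5). The Hermite expansion gives $\mathbb E|\nabla^jf|^2\le24\,\mathbb E|f-\mathbb Ef|^2$ for $1\le j\le4$, in Hilbert–Schmidt norm.

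**(T2)** If $\xi$ is standard Gaussian and $K$ is closed with $\mathbb P(\xi\in K)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,K)>r)\le e^{-r^2/2}$ (Borell, 1975).

**(T3)** Let $f$ be a real polynomial of degree at most $n$ and $\mathcal J$ an interval. Suppose $\lambda_0\in\mathbb C$ lies inside the ellipse whose foci are the endpoints of $\mathcal J$ and whose semi-axes sum to $e^\zeta|\mathcal J|/2$. Then

$$
|f(\lambda_0)|^2\le e^{2\zeta n}\max_{\mathcal J}f^2\le e^{2\zeta n}\frac{(n+1)^2}{|\mathcal J|}\int_{\mathcal J}f^2 .
$$

The first inequality is Bernstein's growth lemma. The second is Cauchy–Schwarz in the Legendre basis.

**(T4)** Given a compact set of matrices and $\zeta>0$, there are $C,\zeta'>0$ such that

$$
\|(X')^j\|\le C\big(e^\zeta\max(1,\rho(X))\big)^j
$$

for all $j\ge0$, all $X$ in the set, and all $X'$ with $\|X'-X\|\le\zeta'$. Indeed, the resolvent of $X$ is uniformly bounded on and outside the circle of radius $e^\zeta\max(1,\rho(X))$. The same then holds for $X'$, and Cauchy's formula gives the bound.

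### A.2 PROOF OF THEOREM 4.1

We first estimate the moments of one trajectory. Next we describe how large Gaussian fluctuations affect the data, and use this to control powers of $I-\eta\bar Y$. The theorem is proved after these lemmas.

**Lemma A.1 (One-trajectory moments).** *We have $\mathbb E|Y|^2+\mathbb E|Z|^2\le C$ and*

$$
G_h=G+O(h),\qquad z_h=hz+O(h^2),\qquad \operatorname{Cov}Z=\Omega+O(h).
$$

*Proof.* The generator preserves the finite-dimensional space of polynomials of degree at most four. On that space the semigroup is a matrix exponential. For quadratic $f$, Taylor expansion therefore gives

$$
\mathbb E[\gamma^hf(x_{k+1})-f(x_k)\mid x_k]=h\mathcal Lf(x_k)+\tfrac{h^2}2\mathcal L^2f(x_k)+O(h^3),
$$

$$
\operatorname{Var}(\gamma^hf(x_{k+1})\mid x_k)=h\sigma^2|\nabla f(x_k)|^2+O(h^2).
$$

The remainders are polynomials in $x_k$ of degree at most four, with coefficients of the stated order. Each moment of $x_k$ is bounded uniformly in $k$ and $h$.

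Split each summand of $Y$ and $Z$ into its conditional mean and a martingale difference. The differences are orthogonal and have second moments $O(h)$. The conditional means have $L^2$ norm $O(h)$ for $Y$. For $Z$ they have norm $O(h^2)$, since $r_k+h\mathcal LV(x_k)=0$. Summing gives the second-moment bound. It also expresses $G_h$, $z_h/h$ and $\operatorname{Cov}Z$, up to $O(h)$, as Riemann sums of the smooth integrands defining $G$, $z$ and $\Omega$. ∎

By Assumption S and the Lyapunov equation, there are a Euclidean norm $|\cdot|_*$ and $c_1>0$ such that, for small $\eta$,

$$
\|G'-G\|\le2c_1\quad\Longrightarrow\quad\|I-\eta G'\|_*\le1-c\eta,\qquad\|(I-\eta G')^j\|\le Ce^{-c\eta j}. \tag{10}
$$

The transposes satisfy the same bounds in the dual norm. We may assume $\|G_h-G\|\le c_1$, and we define

$$
\mathcal E=\{\|\bar Y-G_h\|\le c_1\}.
$$

A trajectory can be generated as $x_{k+1}=e^{Ah}x_k+\Sigma(h)^{1/2}\xi_k$ from a standard Gaussian vector in $\mathbb R^{d(N-1)}$. Then $F=(Y,Z)$ is a polynomial of degree at most four in this vector. Let $F_4$ be its homogeneous quartic part. For a control $u$, define

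$$
(J_hu)_k=\Sigma(h)^{-1/2}\sigma\int_{kh}^{(k+1)h}e^{A((k+1)h-\tau)}u(\tau)\,d\tau,\qquad
g(u)=-\int_0^T\psi_u\langle Q,\psi_u\rangle\,d\tau-W(u)\theta^* .
$$

Extend $g$ additively to tuples. Since $J_hJ_h^*=I$, the map $J_h$ is a contraction and $J_h^*$ is an isometry.

**Lemma A.2 (Quartic part).** *For every control $u$,*

$$
|(W(u),g(u))|\le C|u|^4,\qquad |F_4(J_hu)-(W(u),g(u))|\le C\sqrt h\,|u|^4 .
$$

*Proof.* The input $J_hu$ generates the states $x_u(kh)$. With $\psi_k=\psi_u(kh)$, the first component of $F_4(J_hu)$ is

$$
Y_4=(1-\gamma^h)\sum_k\psi_k\otimes\psi_{k+1}-\sum_k\psi_k\otimes(\psi_{k+1}-\psi_k).
$$

The second is $-h\sum_k\psi_k\langle Q,\psi_k\rangle-Y_4\theta^*$. We have $\|\psi_u\|_\infty+\|\dot\psi_u\|_{L^2}\le C|u|^2$, which gives the first bound. It also shows that $\psi_u$ has total variation at most $C\sqrt h|u|^2$ on each cell, including the omitted cell $[T-h,T]$. Comparing the sums with their integrals gives the second bound. ∎

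Call a pair $(W,g)$ *regular* if $W$ has $p$ distinct nonzero eigenvalues $\nu_i$ and its spectral projections satisfy

$$
q_i:=\langle\ell,\Pi_i(g-We_0)\rangle\ne0\qquad\text{for all } i .
$$

Regularity ensures that every mode is excited and is visible in the value estimate.

**Lemma A.3 (Nondegeneracy).** *Let $\mathcal V$ be the real span of the pairs $(W(u),g(u))$. Then $\{0\}\times H\subset\mathcal V$. Moreover, $0<\Lambda<\infty$, and the supremum in Equation 3 is unchanged when restricted to tuples whose pair is regular.*

*Proof.* Every Lipschitz path starting at zero equals $x_u$ for some $u$. For the path $f(\tau)x$ with scalar $f$, write $\psi=xx^\top$. Then

$$
W=\Big(\beta\int_0^T f^4-\tfrac12f(T)^4\Big)\psi\otimes\psi,\qquad g+W\theta^*=-\Big(\int_0^T f^4\Big)(x^\top Qx)\,\psi .
$$

The pairs $(\int f^4,f(T)^4)$ span $\mathbb R^2$, and the matrices $xx^\top$ span $H$. Hence $\mathcal V$ contains $\{0\}\times H$ and every $(\psi\otimes\psi,0)$.

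A nonzero path of this form with $f(T)=0$ gives $W$ a positive eigenvalue. Scaling the path up shows $\Lambda>0$. Finiteness follows from $\log(1+C|u|^4)\le C'|u|^2$.

We next construct one regular pair in $\mathcal V$. Choose $\psi_i=x_ix_i^\top$ inductively, and write $H_i=\operatorname{span}(\psi_1,\dots,\psi_i)$. Suppose $\ell\notin H_{i-1}$, and let $\ell'$ be the projection of $\ell$ onto $H_{i-1}^\perp$. Require $\langle\psi_i,\ell'\rangle\ne0$ and, if $i<p$, also $\psi_i\notin H_{i-1}+\mathbb R\ell$. These conditions exclude only a proper algebraic set of vectors $x_i$, and they ensure $\ell\notin H_i$ for $i<p$. We obtain a basis none of whose Gram–Schmidt vectors is orthogonal to $\ell$.

Let $W=\sum_i\epsilon^i\psi_i\otimes\psi_i$. The sum of its first $k$ terms has range $H_k$ and smallest nonzero eigenvalue at least $c\epsilon^k$. The other terms are $O(\epsilon^{k+1})$. So for small $\epsilon>0$ the eigenvalues are positive and distinct, and the leading $k$-dimensional eigenspace tends to $H_k$ as $\epsilon\to0$. The eigenvectors therefore tend to the Gram–Schmidt vectors, up to sign. Thus $(W,We_0+\ell)\in\mathcal V$ is regular for small $\epsilon$.

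Regularity is equivalent to the nonvanishing of the polynomial

$$
\det W\cdot\operatorname{disc}(W)\cdot\det\big(\langle\ell,W^{i+j}(g-We_0)\rangle\big)_{0\le i,j<p},
$$

where $\operatorname{disc}$ is the discriminant of the characteristic polynomial. Indeed, for simple spectrum the last factor equals $\prod_iq_i\prod_{i<j}(\nu_i-\nu_j)^2$. We have shown that this polynomial is not identically zero on $\mathcal V$.

Choose controls $u_i'$ whose pairs form a basis of $\mathcal V$. Append the controls $\epsilon_iu_i'$, with $0<\epsilon_i<\epsilon$, to any given tuple. The resulting pairs fill an open subset of $\mathcal V$, so some of them are regular. Let $\epsilon\to0$ and use continuity of $\rho$. ∎

From now on, $\xi=(\xi^1,\dots,\xi^M)$ collects the Gaussian inputs of all trajectories. Put $S(\xi)=\sum_iF(\xi^i)$ and $\varepsilon=\eta/M=\alpha/(B-M)$. Then $\varepsilon S=(\eta\bar Y,\eta\bar Z)$.

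**Lemma A.4 (Translations).** *There is a closed set $K$ with $\mathbb P(\xi\in K)\ge3/4$ such that, for $\xi\in K$ and every real or complex $u=(u^1,\dots,u^M)$,*

$$
\Big|S(\xi+u)-M\,\mathbb EF-\sum_iF_4(u^i)\Big|\le C\big(M^{1/2}+M^{3/4}|u|+M^{1/4}|u|^3\big). \tag{11}
$$

*Proof.* Define $K$ by the conditions

$$
|S(\xi)-M\mathbb EF|\le C\sqrt M,\qquad \sum_i|\nabla^jF(\xi^i)|^{4/(4-j)}\le CM\quad(j=1,2,3).
$$

By Lemma A.1, (T1) and Markov's inequality, $K$ has probability at least $3/4$ for large $C$. Expand each $F(\xi^i+u^i)$ by Taylor's formula. The fourth-order term is $F_4(u^i)$. For $j=1,2,3$, Hölder's inequality gives

$$
\sum_i|\nabla^jF(\xi^i)|\,|u^i|^j\le(CM)^{1-j/4}\Big(\sum_i|u^i|^4\Big)^{j/4}\le(CM)^{1-j/4}|u|^j .
$$

The bound for $j=2$ is the geometric mean of those for $j=1$ and $j=3$. ∎

**Lemma A.5 (Stability up to $t_c$).** *We have $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt M}$. Let $\Gamma_t=\eta\sum_{j<t}\|(I-\eta\bar Y)^j\|$. Then $\Gamma_t\le C$ on $\mathcal E$ for all $t$, and $\mathbb E\,\Gamma_t^{2+\delta/4}\le C$ for $t\le(1-\delta)t_c$.*

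*Proof.* The bound on $\mathcal E$ follows from Equation 10. Let $R=\operatorname{dist}(\xi,K)$, and write $\xi=\xi'+u$ with $\xi'\in K$ and $|u|=R$. Lemmas A.2 and A.4 give

$$
\|\bar Y-G_h\|\le C\big(M^{-1/2}+M^{-1/4}R+M^{-3/4}R^3+M^{-1}R^4\big).
$$

The right side is below $c_1$ when $M$ is large and $R^4/M$ is small. Hence

$$
M\le C(1+R^4)\qquad\text{on }\mathcal E^c. \tag{12}
$$

With (T2), this proves the probability bound.

Now work on $\mathcal E^c$, with $j\le t\le(1-\delta)t_c$. For small $h$ we have $t\sqrt\varepsilon\le(1-\delta/2)/(4\Lambda)$. Put $y=\varepsilon R^4$. Equations 11 and 12 give $\|\eta\bar Y\|\le C(\varepsilon+y)$, so

$$
\log\|(I-\eta\bar Y)^j\|\le Ct\varepsilon+t\log(1+Cy)\le C+\frac{R^2}{4\Lambda}\,\frac{\log(1+Cy)}{\sqrt y}.
$$

The last ratio tends to zero as $y\to0$ and as $y\to\infty$. Fix $y_0\in(0,1)$ so that the bound is at most $C+R^2/8$ whenever $y\notin[y_0,1/y_0]$.

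If $y\in[y_0,1/y_0]$, consider the tuple $\hat u=(\varepsilon^{1/4}J_h^*u^i)_i$, which has $|\hat u|^2=\sqrt y$. Multiply Equation 11 by $\varepsilon$, and use $\varepsilon M=\eta$ and Lemma A.2. This gives

$$
\|\eta\bar Y-W(\hat u)\|\le C\big(\eta+\eta^{3/4}y^{1/4}+\eta^{1/4}y^{3/4}+\sqrt h\,y\big)\le C(\eta^{1/4}+\sqrt h).
$$

The matrices $W(\hat u)$ lie in a fixed bounded set, and $\rho(I-W(\hat u))\le e^{\Lambda\sqrt y}$. Apply (T4) with $\zeta=\delta\Lambda\sqrt{y_0}/4$. For small $h_0$,

$$
\log\|(I-\eta\bar Y)^j\|\le C+(1+\delta/4)\,t\Lambda\sqrt y\le C+(1-\delta/4)R^2/4 .
$$

Finally, $\eta t\le C\sqrt{\eta M}\le C(1+R^2)$ by Equation 12. In all cases, therefore,

$$
\Gamma_t\le C(1+R^2)\,e^{(1-\delta/4)R^2/4}.
$$

Since $(2+\delta/4)(1-\delta/4)<2$, the moment bound follows from (T2). ∎

We can now prove the theorem, beginning with its coefficients.

**Proof of part (ii).** Equation 10 and Lemma A.1 give

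$$
\eta\sum_{j<t}\|P^j\|\le C\bar s,\qquad G_h^{-1}z_h=hG^{-1}z+O(h^2),\qquad |m_j|\le C(e^{-c\eta j}+h).
$$

The expansion of $\mu_t$ and the upper bounds on $v_t$ and $|\omega_t|$ follow.

Up to an additive constant, $\langle\ell,L_t\rangle=\langle\chi,Z\rangle-\langle\Xi,Y\rangle$, where

$$
\chi=G_h^{-\top}\big(I-(P^\top)^t\big)\ell,\qquad \Xi=\eta\sum_{j<t}\big((P^\top)^{t-1-j}\ell\big)\otimes m_j .
$$

We have $\chi=G^{-\top}\ell+O(h+e^{-cs})$ and $|\Xi|\le C(se^{-cs}+h)$. After decreasing $c$, Lemma A.1 gives the expansion of $v_t$.

For the lower bound, note that $|\chi|+|\Xi|\le C\bar s$. The contraction in Equation 10 also gives $|\chi|\ge c(1-e^{-cs})\ge c'\bar s$. By Lemma A.3, there are finitely many fixed controls $u_i$ whose pairs span a space containing $\{0\}\times H$. Consequently,

$$
|\chi|\le C\max_i\big|\langle\chi,g(u_i)\rangle-\langle\Xi,W(u_i)\rangle\big| .
$$

By Lemma A.2, each expression on the right is within $C\sqrt h\,\bar s$ of the quartic part of $\langle\ell,L_t\rangle$ evaluated at $J_hu_i$. By (T1) with $j=4$, that quartic part is at most $C\sqrt{v_t}$ in absolute value. Thus $c'\bar s\le C\sqrt{v_t}+C\sqrt h\,\bar s$, which gives $v_t\ge c\bar s^2$ for small $h$. ∎

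**Proof of parts (i) and (iv).** Let $e^{(1)}_j$ be the average of $L_j$ over trajectories. For $k=1,2$, define

$$
e^{(k+1)}_j=-\eta\sum_{i<j}P^{j-1-i}(\bar Y-G_h)e_i^{(k)} .
$$

By Equation 2, the remainder $e^{(4)}_j=e_j-m_j-\sum_{k=1}^3e^{(k)}_j$ satisfies

$$
e^{(4)}_{j+1}=(I-\eta\bar Y)e_j^{(4)}-\eta(\bar Y-G_h)e_j^{(3)},\qquad e_0^{(4)}=0 .
$$

Let $D=(\bar Y-G_h,\bar Z-z_h)$. By (T1), $\|D\|_{L^n}\le C_nM^{-1/2}$ for each $n$. For $k\le3$ and $j\le t$, the vector $e_j^{(k)}$ is a homogeneous polynomial of degree $k$ in $D$, with deterministic coefficients of size $O(\bar s^k)$. Hence

$$
|e_t^{(4)}|\le C\,\Gamma_t\,\bar s^3|D|^4. \tag{13}
$$

Write $f_k=\langle\ell,e_t^{(k)}\rangle$. For $k\le3$ we have $\|f_k\|_{L^2}\le C\bar s^kM^{-k/2}$. For $t\le(1-\delta)t_c$, Hölder's inequality and Lemma A.5 give $\|f_4\|_{L^2}\le C\bar s^3M^{-2}$. Independence of the trajectories gives

$$
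\mathbb Ef_1=0,\qquad \mathbb Ef_1^2=v_t/M,\qquad\mathbb Ef_2=\omega_t/M .
$$

All third moments of $D$ are $O(M^{-2})$, since $D$ is an average of centered independent copies. So $|\mathbb Ef_3|+|\mathbb Ef_1f_2|\le C\bar s^3M^{-2}$. Now expand $\mathbb E(\mu_t+f_1+f_2+f_3+f_4)^2$. Since $|\mu_t|\le C$, Cauchy–Schwarz bounds each remaining term other than $\mu_t^2$ by $C\bar s^3M^{-2}$. This proves Equation 4.

Equation 5 follows from part (ii), because

$$
\frac{|\mu_t\omega_t|}{M}+\frac{\bar s^3}{M^2}\le\frac C{\sqrt M}\Big(\mu_t^2+\frac{\bar s^2}M\Big)\le\frac {C'}{\sqrt M}\Big(\mu_t^2+\frac{v_t}M\Big). \tag{14}
$$

For part (iv), Equation 13 gives $\|f_4\mathbf 1_{\mathcal E}\|_{L^2}\le CM^{-2}$ for every $t$. The variable $\mu_t+f_1+f_2+f_3$ has bounded fourth moment. Restricting its second moment to $\mathcal E$ therefore changes that moment by at most $C\,\mathbb P(\mathcal E^c)^{1/2}\le CM^{-2}$. This proves Equation 7 for finite $t$. On $\mathcal E$, Equation 10 gives $e_t\to\bar Y^{-1}\bar Z$ and $|e_t|\le C(1+|\bar Z|)$. Dominated convergence covers $t=\infty$. ∎

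**Proof of part (iii).** By Lemma A.3, fix a tuple $u=(u_1,\dots,u_k)$ whose pair $(W,g)$ is regular and for which $\rho_u:=\rho(I-W)$ satisfies

$$
\log\rho_u>(1-\delta/4)\Lambda|u|^2 .
$$

Take $M_0=k$, and set

$$
\tilde u=\varepsilon^{-1/4}(J_hu_1,\dots,J_hu_k,0,\dots,0),\qquad f_\xi(\lambda)=\langle\ell,e_t(\xi+\lambda\tilde u)\rangle .
$$

By Equation 2, $f_\xi$ is a real polynomial of degree at most $4t$. Fix a small $\zeta\in(0,\min(1,\log\rho_u))$, specified below, and let $\mathcal J=[1-\zeta,1+\zeta]$.

*Step 1: growth at a complex point.* For real $\lambda$, conjugate modes could cancel. We avoid this by choosing $\lambda_0\in\mathbb C$ near $1$, inside the ellipse of (T3), such that the moduli $|1-\lambda_0^4\nu_i|$ are distinct and the largest exceeds $\rho_ue^{-\zeta}>1$. This is possible because equality of two moduli confines $\lambda_0^4$ to a line or a circle.

For $\xi\in K$, Lemmas A.2 and A.4 show that at the input $\xi+\lambda_0\tilde u$,

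$$
(\eta\bar Y,\eta\bar Z)=\lambda_0^4(W,g)+O(\eta^{1/4}+\sqrt h).
$$

Equation 2 gives $e_t=e_0+\sum_{j<t}(I-\eta\bar Y)^j\,\eta(\bar Z-\bar Ye_0)$. Simple eigenvalues and their projections depend continuously on the matrix. Therefore

$$
f_\xi(\lambda_0)=\langle\ell,e_0\rangle+\sum_{i=1}^p\frac{q_i'}{\nu_i'}\big(1-(1-\nu_i')^t\big),
$$

where $(\nu_i',q_i')\to\lambda_0^4(\nu_i,q_i)$ as $h_0\to0$, uniformly in $\xi\in K$ and $M$. One exponential strictly dominates, and its coefficient is bounded away from zero. So

$$
|f_\xi(\lambda_0)|\ge c\,(\rho_ue^{-\zeta})^t\qquad(\xi\in K)
$$

once $t$ exceeds a constant. That condition holds for small $h_0$, since $t\ge t_c\ge\eta^{-1/2}/(4\Lambda)$.

*Step 2: return to real shifts.* By (T3), for $\xi\in K$,

$$
\frac1{|\mathcal J|}\int_{\mathcal J}f_\xi(\lambda)^2\,d\lambda\ge c\,(4t+1)^{-2}\rho_u^{2t}e^{-10\zeta t}.
$$

*Step 3: cost of the shift.* For each real $\lambda$, a Gaussian change of variables gives

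$$
\mathrm{MSE}_t=\mathbb E\Big[f_\xi(\lambda)^2\exp\big(-\lambda\langle\xi,\tilde u\rangle-\tfrac12\lambda^2|\tilde u|^2\big)\Big].
$$

Restrict the expectation to $K\cap\{\langle\xi,\tilde u\rangle\le0\}$, which has probability at least $1/4$, and average over $\lambda\in\mathcal J$. We have $|\tilde u|^2\le\varepsilon^{-1/2}|u|^2\le4\Lambda t|u|^2/(1+\delta)$. It follows that

$$
\mathrm{MSE}_t\ge\frac{c}{(4t+1)^2}\exp\left\{t\left[2\Lambda|u|^2\Big(1-\frac\delta4-\frac{(1+\zeta)^2}{1+\delta}\Big)-10\zeta\right]\right\}.
$$

Since $1-\delta/4>1/(1+\delta)$, we can fix $\zeta$ so that the square bracket is positive. For small $h_0$, $t$ is large enough to absorb the prefactor. ∎

### A.3 PROOF OF COROLLARY 4.2 AND COROLLARY 4.3

**Proof of Corollary 4.2.** Choose $h_0$ for the tolerance $\delta/2$. Take it also small enough that the $O(h^2)$ term in Equation 6 is at most $|b|h/2$. If $M\to\infty$, then $MN/B\to1$, so Theorem 4.1(i) applies despite the rounding of $M$. If in addition $h\to0$ and $s\to\infty$, then

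$$
\mathrm{MSE}_t\sim\mu_t^2+\frac{vT}{Bh},\qquad \mu_t=\langle\ell,P^te_0\rangle+(1+o(1))bh. \tag{15}
$$

In part (i), take a grid point $h\sim h_B$. In part (ii), take $h\sim2\max(h_t,h_B)$. In both cases Equation 15 shows $\mathrm{MSE}_t^*\to0$.

At the minimizer, $s$ is bounded away from zero. Otherwise the bound $|e_t-e_0|\le se^{s\|\bar Y\|}|\bar Z-\bar Ye_0|$ would give $e_t\to e_0$ in probability along a subsequence. This contradicts $\mathrm{MSE}_t^*\to0$, because $\langle\ell,e_0\rangle\ne0$. Thus $N\le Ct\le C\sqrt B$, and $M\to\infty$ at the minimizer.

*(i)* Whenever $h\ge cB^{-1/3}$, we have $s/\log B\to\infty$ and hence $\|P^t\|=o(h)$. The comparison point therefore gives $\mathrm{MSE}_t^*\le(1+o(1))\Phi(h_B)=O(B^{-2/3})$.

At the minimizer, Theorem 4.1 gives $\mathrm{MSE}^*_t\ge c/M$, so $h^*\ge cB^{-1/3}$. Equation 6 then gives $|\mu_t|\ge(1/2-o(1))|b|h^*$, so $h^*\to0$. By Equation 15, $\Phi(h^*)\sim\mathrm{MSE}_t^*\le(1+o(1))\Phi(h_B)$. Since $\Phi(yh_B)/\Phi(h_B)=(y^2+2/y)/3$, it follows that $h^*\sim h_B$. Finally, $\Phi(h_B)=3b^2h_B^2$ is the stated minimum.

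*(ii)* If $s$ stayed bounded along a subsequence of minimizers, then $t\to\infty$ would force $h^*\to0$, and Equation 6 would give $|\mu_t|\ge c$. Hence $s\to\infty$. Since $\mu_t\to0$, Equation 6 now gives $h^*\to0$. So Equation 15 applies at $h^*$.

For $h\to0$ we have $P^t=t^{-(1+o(1))h/h_t}$. For each fixed $\zeta\in(0,1)$, Equation 15 thus gives

$$
h\ge(1+\zeta)h_t\ \Longrightarrow\ \mathrm{MSE}_t\sim\Phi(h),\qquad\quad
h\le(1-\zeta)h_t\ \Longrightarrow\ |\mu_t|/h_t\to\infty. \tag{16}
$$

Let $\hat h=\max(h_t,h_B)$. The first implication, with $\zeta$ arbitrarily small, gives $\mathrm{MSE}^*_t\le(1+o(1))\Phi(\hat h)\le C\hat h^2$.

Suppose $h^*\le(1-\zeta)h_t$ along a subsequence. The variance term gives $h_B^3/h_t\le C\hat h^2$, so $\hat h\le Ch_t$ and $\mathrm{MSE}_t^*\le Ch_t^2$. This contradicts the second implication. Therefore $h^*\ge(1-o(1))h_t$.

If $be_0>0$, the two terms of $\mu_t$ in Equation 15 have the same sign. Then $(1-o(1))\Phi(h^*)\le\mathrm{MSE}_t^*\le(1+o(1))\Phi(\hat h)$. The point $\hat h$ minimizes $\Phi$ on $[h_t,\infty)$, and the formula for $\Phi(yh_B)$ gives $h^*\sim\hat h$.

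If $be_0<0$, consider the ratio $|\ell e_0|P^t/(|b|h)$. It tends to infinity at $(1-\zeta)h_t$ and to zero at $(1+\zeta)h_t$. Between these points it changes by a factor $1+o(1)$ from one grid point to the next. Indeed, $\log P^t=-\alpha Gth/T+O(th^2)$, the grid spacing is $O(h^2)$, and $th_t^2\to0$. Some grid point $h\sim h_t$ therefore has $\mu_t=o(h_t)$, and its MSE is

$$
(1+o(1))\frac{vT}{Bh_t}+o(h_t^2).
$$

Every $h\sim h_t$ has MSE at least $(1-o(1))vT/(Bh_t)$. By Equation 16, a minimizer with $h^*\ge(1+\zeta)h_t$ has MSE asymptotic to

$$
\Phi(h^*)\ge\max\Big\{b^2h_t^2,\ \frac{3vT}{2Bh_B}\Big\}.
$$

If $\liminf h_t/h_B>2/3$, the cancelling grid point is strictly better than this, so $h^*\sim h_t$. If $\limsup h_t/h_B<2/3$, a grid point near $h_B$ is strictly better than every $h\sim h_t$. Then $\liminf h^*/h_t>1$, and Equation 16 gives $h^*\sim h_B$. ∎

**Proof of Corollary 4.3.** Suppose that no such constants exist. Then there is a sequence of tunings with $h,\eta\to0$ and $M\to\infty$ along which both MSEs are $o(h^2+1/M)$. For every $t$, Equations 7 and 14 give

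$$
\mathrm{MSE}_t\ge\tfrac12\big(\mu_t^2+v_t/M\big)-CM^{-2}.
$$

Hence $\mu_t\to0$ in both systems. Their parameters $\theta^*$ differ, so $e_0\ne0$ in at least one of them. Equation 6 then forces $s\to\infty$. Thus $v_t\to v>0$, which implies $1/M=o(h^2)$, and then $\mu_t=o(h)$ in both systems.

Equation 6 now yields $\ell e_0^{(i)}P_i^t\sim-b_ih$ for $i=1,2$. In particular, $P_1^t/P_2^t$ is bounded away from zero and infinity. But $P_i^t=\exp(-(1+o(1))G_is)$, with $G_1\ne G_2$ and $s\to\infty$. This is a contradiction. The second inequality of the corollary is $h^2+T/(Bh)\ge(T/B)^{2/3}$. ∎

### A.4 CONSTANTS IN THE SCALAR SETTING

Here $\theta^*=-1/\kappa$, $\mathcal L\phi=-\kappa x^2$, $\mathcal L^2V=\sigma^2-\kappa x^2$ and $V'=-2x/\kappa$. The moments $\mathbb Ex^4=3\Sigma^2$ and $\mathbb Ex^6=15\Sigma^3$ give $G$ and $v$ in Equation 8. Using $\sigma^2=\beta\ell$ and $\Sigma'=\sigma^2+2a\Sigma$, we find

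$$
\mathbb E[\phi\,\mathcal L^2V]=\ell\Sigma'-3\kappa\Sigma^2,
$$

which gives $b$.

Because $\Sigma'$ is positive and decreasing, $\Sigma'(T)I_2\le\Sigma(T)^3/3$. The ratio $I_2/\Sigma(T)$ therefore increases strictly in $T$, from $0$ to $\infty$. So $b$ vanishes at exactly one horizon.

Finally, a tuple with $|u|^2=r$ has $W(u)\in[-W_-r^2,W_+r^2]$, and single controls approach both endpoints. The function $|1-W|$ attains its maximum over this interval at an endpoint. Substituting $y=r\sqrt{W_\pm}$ in Equation 3 gives Equation 9. ∎
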